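\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\St}{\mathscr{S}}
\newcommand{\dr}{d_{\mathrm{rk}}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[A free Pinsker inequality]{A free Pinsker inequality and Stein's method in the rank distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a non-commutative counterpart of the total variation distance: the smallest proportion of rows and columns in which two tuples of operators differ, over all tracial couplings. For bounded self-adjoint tuples in a tracial von Neumann algebra, we show that the distance to a standard free semicircular family is at most $C\sqrt{H}\log(1/H)$ when the relative non-microstates free entropy $H$ is small, and at most $C\Sigma\log^{3/2}(1/\Sigma)$ when the free Stein discrepancy $\Sigma$ is small. The constant is universal, and the free Fisher information may be infinite. Both bounds are optimal up to the power of the logarithm, which cannot be less than $1/2$. Thus a tuple with small Stein discrepancy becomes exactly semicircular after a perturbation of small rank in a larger algebra. We also obtain the sharp rate of convergence in this distance in the multivariate free Central Limit Theorem for bounded, identically distributed summands.
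\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Entropy and total variation}

Pinsker's inequality states that for probability measures $\mu$ and $\nu$,
\[
d_{\mathrm{TV}}(\mu,\nu)\leq \sqrt{H(\nu\mid\mu)/2}.
\]
The left-hand side is the least probability with which two random variables with these laws can differ. So a random vector with small entropy relative to the Gaussian measure is \emph{equal} to a Gaussian vector outside an event of small probability, whatever the dimension. This is one of the main reasons for proving limit theorems in entropy. Talagrand's inequality, by comparison, only gives a coupling in which the two vectors are close in $L^2$.

In free probability, only the second kind of statement has been available for general tuples. Biane and Voiculescu \cite{BV01} defined a Wasserstein distance $W_2$ on non-commutative laws, and Dabrowski \cite{Dab10} bounded it by Voiculescu's non-microstates free entropy \cite{Voi98}. Ma\"ida and Maurel-Segala asked whether there is a free Pinsker inequality, and Popescu observed that with the usual total variation it fails already for one variable (see \cite[Remark 1]{Pop13}). In several variables, where laws have no densities, one must first decide what the left-hand side should be.

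\subsection*{The rank distance}

For large matrices, the natural way to be equal outside a small set is to be equal outside a few rows and columns. Accordingly, for two $n$-tuples of bounded self-adjoint operators in tracial von Neumann algebras, we set
\[
\dr(X,Y)=\inf\big\{\tau(1-f)\ :\ fx_j'f=fy_j'f \text{ for } j=1,\ldots,n\big\}.
\]
The infimum is over all tracial von Neumann algebras containing a copy $X'$ of $X$, a copy $Y'$ of $Y$ and a projection $f$. The same projection has to work for all $n$ variables.

Let $S$ be a standard free semicircular $n$-tuple, let $V_1=\frac12\sum t_j^2$, and let $H=\chi^*(X\mid V_1)-\chi^*(S\mid V_1)$ be the relative non-microstates free entropy of $X$. The first result of this work (Theorem \ref{main}) is the free Pinsker inequality
\begin{equation}\label{intro1}
\dr(X,S)\leq C\sqrt{H}\,\log(1/H)\qquad\text{for } H\leq 1/2.
\end{equation}
The constant depends neither on $n$ nor on the operator norms of the variables. In contrast with the classical case, a logarithm is necessary: there are examples with $\dr(X,S)\geq c\sqrt{H\log(1/H)}$ and $H\to0$. For $n=1$ the rank distance dominates the Kolmogorov distance, and \eqref{intro1} recovers a discrepancy estimate of a type that is classical in potential theory \cite{AB02}.

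\subsection*{Stein discrepancy and free transport}

The original use of Stein kernels on the real line is also to bound the total variation distance \cite{NP12}. Fathi and Nelson \cite{FN17} introduced free Stein kernels and the free Stein discrepancy $\Sigma=\Sigma^*(X\mid V_1)$, and C\'ebron \cite{Ceb21} proved that $W_2(X,S)\leq\Sigma$. Motivated by the free monotone transport theorem of Guionnet and Shlyakhtenko \cite{GS14}, Fathi and Nelson conjectured that a small discrepancy has an exact consequence: there should be a free transport from $S$ to $X$, and hence an embedding of $W^*(X)$ into a free group factor.

An $L^2$ hypothesis cannot control what happens under a projection of small trace, so some exceptional projection has to be allowed (Example \ref{sum}). Our second result is that once it is allowed, nothing else is needed:
\begin{equation}\label{intro2}
\dr(X,S)\leq C\,\Sigma\,\log^{3/2}(1/\Sigma)\qquad\text{for }\Sigma\leq 1/2.
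\end{equation}
That is, in a larger tracial von Neumann algebra, $X=S+R$ with $S$ exactly semicircular and $R$ supported on a small proportion of the rows and columns. The theorem of \cite{GS14} requires analytic conjugate variables, and the free HSI inequality of \cite{FN17} is informative only when conjugate variables exist. Neither \eqref{intro1} nor \eqref{intro2} needs them, and \eqref{intro2} applies to tuples with infinite relative entropy. The power of the logarithm in \eqref{intro2} also cannot be less than $1/2$. We do not determine the optimal power in either inequality.

As an application, normalized sums of $N$ free copies of a bounded, centered tuple with identity covariance are at rank distance $O(N^{-1/2})$ from $S$, and this order is sharp (Theorem \ref{clt}).

\subsection*{Two regularizing effects}

The proofs combine two facts. The first is that semicircular noise turns closeness in $L^2$ into closeness in rank (Theorem \ref{feller}). It is obtained by rotating an arbitrary perturbation into a single coordinate, where eigenvalue interlacing absorbs it exactly. We apply this at each dyadic scale of the Ornstein--Uhlenbeck flow, using a free version of F\"ollmer's process \cite{Fol85} as in \cite{BCG03}. The resulting series converges if the free Fisher information is finite, but bounds on $H$ or $\Sigma$ alone do not control it.

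The second fact cuts the series off. If $H$ or $\Sigma$ is small, then deleting a freely independent set of rows and columns, in a proportion of order $\sqrt H$ or $\Sigma$, makes the free Fisher information finite, with a universal bound (Theorem \ref{regular}). In one variable, the regularity of such compressions was established by Belinschi and Bercovici \cite{BB04} through subordination. The behavior of conjugate variables under compression was studied by Curran \cite{Cur08} and by Shlyakhtenko and Tao \cite{ST22}. Like Curran, we start from Voiculescu's observation \cite{Voi00} that conditional expectations in a free product commute with difference quotients.

\section{Definitions and Notation}

Throughout, a \emph{tuple} is an $n$-tuple of bounded self-adjoint operators in a von Neumann algebra with a faithful normal tracial state $\tau$. The letter $S$ denotes a \emph{standard} semicircular tuple (free, centered, with unit variances), and $C,c$ denote positive universal constants. We write
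\[
L(x)=1+\log_+(1/x),\qquad \omega(x)=xL(x)^{1/2},
\]
and read $x^aL(x)^b$ as $0$ at $x=0$. The function $\omega$ is increasing and satisfies $\omega(xy)\leq\omega(x)\omega(y)$.

\subsection{Norms and derivations}

For a tuple $X$, let $\|X\|=\max_j\|x_j\|$, $|X|=(\sum_j x_j^2)^{1/2}$ and $\|X\|_2^2=\sum_j\tau(x_j^2)$. Let $\Pol$ be the algebra of polynomials in non-commuting indeterminates $T=(t_1,\ldots,t_n)$. For a word $w=(w_1,\ldots,w_k)$ in the letters $1,\ldots,n$, the iterated free difference quotient is defined on monomials by
\[
\partial_w m=\sum_{m=m_0t_{w_1}m_1\cdots t_{w_k}m_k}m_0\otimes\cdots\otimes m_k .
\]
We write $\partial^kp=(\partial_wp)_{|w|=k}$ and $\partial=\partial^1$.

Set $\|p\|_X=\|p(X)\|_2$. We extend this seminorm to tensors by Hilbert tensor products, and to finite families by $\ell^2$-sums. We will use without comment that an inequality between Hilbertian seminorms remains true after tensoring with another one. For $t\geq0$, define
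\[
\|p\|_{X,t}^2=\sum_{k\geq0}t^k\|\partial^kp\|_X^2 .
\]

Let $B$ be a unital algebra that is free from $M=W^*(X)$. Extend $\partial_j$ to the algebraic free product $\Pol*B$ by $\partial_jB=0$. This algebra is the direct sum of $\Pol$ and the span of the words
\begin{equation}\label{words}
a_0b_1a_1\cdots b_ka_k,\qquad k\geq1,\quad \tau(b_i)=0,\quad \tau(a_i(X))=0\text{ for }0<i<k.
\end{equation}
Let $\E$ be the projection onto $\Pol$, so that $[\E F](X)=E_M(F(X))$.

\begin{lem}[\cite{Voi00}]\label{coalg}
We have $\partial_j\E=(\E\otimes\E)\partial_j$.
\end{lem}
\begin{proof}
This is clear on $\Pol$. When a word \eqref{words} is cut inside some $a_i$, at least one of the two pieces is again of the form \eqref{words}.
\end{proof}

Let $S$ be free from $X$, and put $X_t=X+\sqrt tS$ and $\Gamma_tp=\E[p(T+\sqrt tS)]$. The map $\Gamma_t$ is a bijection of $\Pol$, since it only adds terms of lower degree. By Lemma \ref{coalg}, $\partial_j\Gamma_t=(\Gamma_t\otimes\Gamma_t)\partial_j$.

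\begin{lem}\label{wick}
For all $p\in\Pol$, $\|\Gamma_tp\|_{X,t}=\|p\|_{X_t}$.
\end{lem}
\begin{proof}
We have $L^2(M*W^*(S))=\bigoplus_wL^2(M)^{\otimes(|w|+1)}$, where $a_0\otimes\cdots\otimes a_k$ corresponds to the Wick product of $a_0s_{w_1}a_1\cdots s_{w_k}a_k$ (see \cite{Shl99}). By the three-term recursion for Wick products, the difference quotient in $s_j$ cuts a Wick product into two Wick products at each occurrence of $s_j$. Also $E_M$ annihilates Wick products of positive length. Hence the $w$-component of $p(X_t)$ is found by applying the iterated difference quotient in $S$ and then $E_M$ to each leg. It equals $t^{k/2}[\Gamma_t^{\otimes(k+1)}\partial_wp](X)=t^{k/2}[\partial_w\Gamma_tp](X)$.
\end{proof}

\subsection{Free Fisher information, entropy and Stein discrepancy}

Let $\ell_j^X(p)=\tau\otimes\tau([\partial_jp](X))$. The \emph{conjugate variables} of $X$ are the elements $\Xi=(\xi_1,\ldots,\xi_n)$ of $L^2(M)$ with $\tau(\xi_jp(X))=\ell_j^X(p)$ for all $p$. Following \cite{Voi98}, $\Phi^*(X)=\|\Xi\|_2^2$ and
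\[
\chi^*(X)=\frac12\int_0^\infty\Big(\frac n{1+t}-\Phi^*(X_t)\Big)dt+\frac n2\log(2\pi e).
\]
For $t>0$ the tuple $X_t$ has conjugate variables $\Xi_t=t^{-1/2}E_t(S)$, where $E_t$ is the conditional expectation onto $W^*(X_t)$. If $\Xi$ exists, then also $\Xi_t=E_t(\Xi)$.

A \emph{free Stein kernel} for $X$ is an element $A\in M_n(L^2(M)\otimes L^2(M))$ such that $\langle X,P(X)\rangle=\langle A,[\partial P](X)\rangle$ for all $P\in\Pol^n$. We abbreviate the relative quantities of \cite{FN17} as follows:
\begin{align*}
\Phi(X)&=\Phi^*(X\mid V_1)=\|X-\Xi\|_2^2,\\
H(X)&=\chi^*(X\mid V_1)-\chi^*(S\mid V_1)=\tfrac12(\|X\|_2^2-n)+\chi^*(S)-\chi^*(X),\\
\Sigma(X)&=\Sigma^*(X\mid V_1)=\inf_A\|A-(1\otimes1)I_n\|_2 .
\end{align*}
Fisher information and discrepancy are infinite when there are no conjugate variables, respectively no kernel.

All three quantities are governed by the linear functional
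\[
\St_X(P)=\sum_{j=1}^n\Big(\tau(x_jp_j(X))-\ell_j^X(p_j)\Big),\qquad P=(p_1,\ldots,p_n)\in\Pol^n.
\]
For instance, by the Riesz representation theorem, $\Sigma(X)$ is the least constant for which $|\St_X(P)|\leq\Sigma(X)\|\partial P\|_X$ for all $P$.

\begin{defi}
For $t\geq0$, let $\Psi_X(t)\in[0,\infty]$ be the least constant such that $|\St_X(P)|^2\leq\Psi_X(t)\|P\|_{X,t}^2$ for all $P\in\Pol^n$.
\end{defi}

Clearly $\Psi_X$ is non-increasing, $\Psi_X(0)=\Phi(X)$, and
\begin{equation}\label{steinpsi}
t\Psi_X(t)\leq\Sigma(X)^2 .
\end{equation}
By the next lemma, \eqref{steinpsi} is the decay estimate of \cite[Lemma 2.4]{FN17}.

\begin{lem}\label{psi}
Let $X$ be a tuple.
\begin{itemize}
\item[(i)] For $t>0$, $\Psi_X(t)=\|E_t(X-t^{-1/2}S)\|_2^2=\|X_t-(1+t)\Xi_t\|_2^2$.
\item[(ii)] $H(X)=\frac12\int_0^\infty\Psi_X(t)(1+t)^{-2}\,dt$.
\item[(iii)] For $t\geq0$ and $q\in\Pol$, $\sum_j|\ell_j^X(q)|^2\leq(2+\Psi_X(t))\|q\|_{X,t}^2$ whenever $\Psi_X(t)<\infty$.
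\item[(iv)] For $r>0$, the tuple $X'=X_r/\sqrt{1+r}$ satisfies $\Psi_{X'}\leq\Psi_X$ and $\Phi(X')<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
We have $\tau(x_j[\Gamma_tp](X))=\tau(x_jp(X_t))$ and $\ell_j^X(\Gamma_tp)=\ell_j^{X_t}(p)$. So $\St_X(\Gamma_tP)$ is the pairing of $P(X_t)$ with $E_t(X)-\Xi_t$. As $E_t(X)=X_t-t\Xi_t$, Lemma \ref{wick} gives (i). Expanding the square,
\[
\frac{\Psi_X(t)}{(1+t)^2}=\Phi^*(X_t)-\frac n{1+t}+\frac{\|X\|_2^2-n}{(1+t)^2},
\]
which integrates to (ii).

For a unit vector $\alpha\in\R^n$ we have $\langle\alpha\cdot\Xi_t,\alpha\cdot X_t\rangle=1$. Hence $(1+t)^2\|\alpha\cdot\Xi_t\|_2^2\leq\Psi_X(t)+2(1+t)$, including at $t=0$ when $\Phi(X)<\infty$. The Gram matrix of $\Xi_t$ is real, so its norm is at most $2+\Psi_X(t)$. Writing $q=\Gamma_tp$ gives (iii).

Finally, (i) says that $\Psi_X(t)=(1+t)\Phi(X_t/\sqrt{1+t})$. Thus $\Psi_{X'}(t)=\Psi_X(r+t+rt)/(1+r)$, which gives (iv).
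\end{proof}

\subsection{The rank distance}

\begin{defi}
The \emph{rank distance} $\dr(X,Y)$ is the infimum of $\tau(1-f)$ over all tracial von Neumann algebras containing tuples $X'$ and $Y'$, with the same joint laws as $X$ and $Y$ respectively, and a projection $f$ such that $fx_j'f=fy_j'f$ for all $j$.
\end{defi}

It depends only on the two laws, is at most $1$, and is unchanged when both tuples are multiplied by the same non-zero scalar. The following is proved as for the Wasserstein distance in \cite{BV01}.

\begin{lem}\label{metric}
The infimum is attained, and $\dr$ is a metric on laws. If $X^{(m)}\to X$ and $Y^{(m)}\to Y$ in moments with uniformly bounded norms, then $\dr(X,Y)\leq\liminf\dr(X^{(m)},Y^{(m)})$.
\end{lem}
\begin{proof}
A tracial ultraproduct of nearly optimal couplings and of their projections proves the last assertion and attainment. In particular $\dr(X,Y)=0$ only if the laws agree. Given a coupling of $X,Y$ with projection $f$ and a coupling of $Y,Z$ with projection $g$, take the free product with amalgamation over $W^*(Y)$. There $X$ and $Z$ have the same compression by $f\wedge g$, and $\tau(1-f\wedge g)\leq\tau(1-f)+\tau(1-g)$.
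\end{proof}

The usual rank inequality shows that $\dr$ controls all spectral distributions at once. We write $\dk$ for the Kolmogorov distance between the distributions of two self-adjoint operators.

\begin{prop}\label{kol}
If $p=a_0\otimes1+\sum_ja_j\otimes t_j$ with self-adjoint matrices $a_j$ of any size, then $\dk(p(X),p(Y))\leq\dr(X,Y)$. If $p=p^*\in\Pol$ and $m(p)$ is the sum of the degrees of its monomials, then $\dk(p(X),p(Y))\leq2m(p)\dr(X,Y)$.
\end{prop}
\begin{proof}
If $a,b$ are self-adjoint and $faf=fbf$, then $1_{(-\infty,x]}(a)\wedge1_{(x,\infty)}(b)\wedge f=0$. So the traces of these three projections add up to at most $2$. By symmetry, $\dk(a,b)\leq\tau(1-f)$. For a pencil, apply this with $1\otimes f$. For a polynomial, each $x_j-y_j$ has support of trace at most $2\tau(1-f)$. By telescoping, $p(X)-p(Y)$ has support of trace at most $2m(p)\tau(1-f)$.
\end{proof}

\section{From the Wasserstein Distance to the Rank Distance}

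\subsection{Absorbing a perturbation into semicircular noise}

\begin{lem}\label{shift}
Let $N$ be a tracial von Neumann algebra, $r\in N$ a projection of trace $\delta$, and $a>0$. In some tracial von Neumann algebra containing $N$, there are standard semicircular operators $s$ and $s'$, each free from $N$, such that the support of $s+ar-s'$ has trace at most $\min(\delta,a\sqrt\delta)$.
\end{lem}
\begin{proof}
We first treat $N=\C$ and $r=1$, by an interlacing argument that goes back to Thompson \cite{Tho76}. For $1\leq i\leq m$, let $\alpha_i$ be the $i/m$-quantile of the semicircle law, and let $\alpha_i=+\infty$ for $i>m$. The density is at most $1/\pi$, so $\alpha_{i+1}-\alpha_i\geq\pi/m$. Put $\gamma_i^{(j)}=\min(\alpha_i+a,\alpha_{i+j})$ and $k=\lceil am/\pi\rceil$. Then
\[
\gamma^{(0)}=\alpha,\qquad\gamma^{(k)}=\alpha+a,\qquad\gamma_i^{(j)}\leq\gamma_i^{(j+1)}\leq\gamma_{i+1}^{(j)} .
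\]
By the converse of the interlacing theorem \cite[Section 4.3]{HJ13}, a Hermitian matrix with spectrum $\gamma^{(j)}$ has a perturbation of rank at most one with spectrum $\gamma^{(j+1)}$. So there are matrices with spectra $\alpha$ and $\alpha+a$ whose difference has rank at most $k$. An ultraproduct over $m$ gives the claim.

In general we may assume $\delta>0$. By the first case, there is a tracial algebra $Q$ with standard semicircular operators $\sigma,\sigma'$ such that $\sigma+a/\sqrt\delta-\sigma'$ has support of trace at most $\min(1,a/\sqrt\delta)$. Let $s_0$ be standard semicircular and free from $N$, and set
\[
B=\C r+\C(1-r),\qquad y=rs_0r,\qquad y'=s_0-y.
\]
The pair $(y,y')$ is $B$-valued semicircular and free from $N$ over $B$, and $E_B(yby')=0$ for all $b\in B$. So $N$, $y$ and $y'$ are free over $B$ (see \cite{Shl99,NSS02}). In the corner determined by $r$, with its normalized trace, $y$ is semicircular with variance $\delta$. Now form
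\[
N*_BW^*(B,y')*_B\big(Q\oplus\C(1-r)\big),
\]
where the unit of $Q$ is identified with $r$. Both $s=y'+\sqrt\delta\sigma$ and $s'=y'+\sqrt\delta\sigma'$ have the same joint law with $N$ as $s_0$ does. The operator $s+ar-s'$ lies in $Q$, and its support has trace at most $\delta\min(1,a/\sqrt\delta)$.
\end{proof}

\begin{thm}\label{feller}
Let $Y$ and $G$ be tuples in $N$, let $S$ be free from $N$, and let $t>0$. Then
\[
\dr\big(Y+G+\sqrt tS,\ Y+\sqrt tS\big)\leq\min\Big\{5\,\omega\big(\|G\|_2/\sqrt t\big),\ 2\big\||G|\big\|/\sqrt t\Big\}.
\]
\end{thm}
\begin{proof}
By scaling, assume $t=1$. Let $h=|G|$. The algebra $M_n(N)$ is finite, so the matrix with first column $G$ and all other columns zero has a polar decomposition with a unitary factor $U$. Thus $g_j=U_{j1}h=\Re(U_{j1}h)$, where $\Re a=(a+a^*)/2$. Take the binary expansion $h=\sum_{l\in\Z}2^lr_l$, where the $r_l$ are spectral projections of $h$ and vanish for $2^l>\|h\|$. Put
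\[
\delta_l=\tau(r_l),\qquad G_l=\big(2^l\Re(U_{j1}r_l)\big)_{j=1}^n .
\]
Then $G=\sum_lG_l$ in norm, and $\sum_l4^l\delta_l\leq\|G\|_2^2$. We claim that for every tuple $Y'$ in $N$,
\begin{equation}\label{digit}
\dr(Y'+G_l+S,\ Y'+S)\leq\min(\delta_l,2^l\sqrt{\delta_l}).
\end{equation}

Adjoin to $N$ free standard semicircular operators $s_2,\ldots,s_n,\tilde s_1,\ldots,\tilde s_n$, free from $N$. Apply Lemma \ref{shift} to the resulting algebra, with $r=r_l$ and $a=2^l$, to obtain $s_1$ and $s_1'$. Let $c_k=s_k+\mathrm i\tilde s_k$, and let $c'$ be the same column with $s_1$ replaced by $s_1'$.

The column $b=Uc$ is $N$-valued circular. For $z\in N$ we have $E_N(b_izb_j)=0$ and
\[
E_N(b_izb_j^*)=2\tau(z)\sum_kU_{ik}U_{jk}^*=2\delta_{ij}\tau(z),\qquad
E_N(b_i^*zb_j)=2\sum_k\tau(U_{ik}^*zU_{jk})=2\delta_{ij}\tau(z).
\]
These are the covariances of $c$. So $\Re(Uc)$, taken entrywise, is a standard semicircular tuple free from $N$, and so is $\Re(Uc')$. With $R=s_1+2^lr_l-s_1'$,
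\[
\Re(Uc)+G_l-\Re(Uc')=\big(\Re(U_{j1}R)\big)_{j=1}^n .
\]
The compression of the right-hand side by the kernel projection of $R$ is zero. This proves \eqref{digit}.

Adding the $G_l$ one at a time and using Lemma \ref{metric}, the distance in the statement is at most $\sum_l\min(\delta_l,2^l\sqrt{\delta_l})$. This sum is at most $\sum_{2^l\leq\|h\|}2^l\leq2\|h\|$. For the other bound we may assume $\eta=\|G\|_2\in(0,1)$. The terms with $2^l\leq\eta$ contribute at most $2\eta$, and those with $2^l\geq1$ at most $\eta^2$. At most $\log_2(1/\eta)$ terms remain, and by the Cauchy--Schwarz inequality they contribute at most $\eta\sqrt{\log_2(1/\eta)}$.
\end{proof}

\subsection{Interpolating along the Ornstein--Uhlenbeck flow}

Let $(W_\theta)_{\theta\geq0}$ be an $n$-dimensional free Brownian motion, free from $X$. For $0\leq s<1$, put $\theta(s)=s/(1-s)$ and
\[
Y_s=sX+(1-s)W_{\theta(s)},\qquad N_s=W^*(Y_r:r\leq s),\qquad u_s=E_{N_s}(X-W_{\theta(s)}).
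\]
Later increments of $W$ are free from $N_s$, so $(u_s)$ is a martingale. It is bounded in operator norm on compact subintervals of $[0,1)$.

For $s>0$, the algebra $N_s$ is generated by $Y_s$ and the bridge $W_\theta-\frac{\theta}{\theta(s)}W_{\theta(s)}$, $\theta\leq\theta(s)$, and the bridge is free from $(X,W_{\theta(s)})$. So in the definition of $u_s$ one may condition on $Y_s$ alone. With $t=(1-s)/s$, the triple $(X,W_{\theta(s)},Y_s)$ has the law of $(X,t^{-1/2}S,sX_t)$. By Lemma \ref{psi}(i),
\begin{equation}\label{drift}
\|u_s\|_2^2=\Psi_X\big((1-s)/s\big)\leq\Psi_X(1-s).
\end{equation}

The next lemma is the free innovation theorem (compare \cite{BCG03}), in the form that we need.

\begin{lem}\label{innov}
Let $0\leq a<b<1$, and let $S$ be free from $X$ and $W$. Then $Y_b-\int_a^bu_r\,dr$ has the same law as $Y_a+\sqrt{b-a}\,S$.
\end{lem}
\begin{proof}
Let $A_s=Y_s-\int_a^su_r\,dr$. Fix $p\in\Pol$, and put $m(s)=\tau(p(A_s+\sqrt{b-s}\,S))$ for $s\in[a,b]$. For $a\leq s<s+h\leq b$, let $S'$ be the increment $W_{\theta(s+h)}-W_{\theta(s)}$, normalized to be standard. In operator norm, and uniformly in $s$,
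\[
A_{s+h}-A_s=\sqrt hS'+\rho+O(h^{3/2}),\qquad\rho=h(X-W_{\theta(s)})-\int_s^{s+h}u_r\,dr .
\]
Here $\|\rho\|=O(h)$ and $E_{N_s}(\rho)=0$. Set $A'=A_s+\sqrt{b-s-h}\,S$. Since $N_s$, $S$ and $S'$ are free, $m(s)=\tau(p(A'+\sqrt hS'))$. Therefore $m(s+h)-m(s)$ is, up to $O(h^{3/2})$, a finite sum of terms $\tau(q(A')\rho_j)$ with $q\in\Pol$. These terms vanish. Indeed $S$ is free from $(X,W)$, so the conditional expectation of $\rho$ onto $W^*(N_s,S)$ is $E_{N_s}(\rho)=0$. Hence $m$ is constant, and $m(b)=m(a)$ is the claim.
\end{proof}

For $k\geq1$ and $m\geq0$, define
\[
a_k(X)=\big(2^{-k}\Psi_X(2^{-k})\big)^{1/2},\qquad O_m(X)=s_mX+\sqrt{1-s_m^2}\,S,\qquad s_m=1-2^{-m}.
\]
Note that $O_0(X)=S$.

\begin{prop}\label{chain}
For every tuple $X$ and every $m\geq0$,
\[
\dr(X,O_m(X))\leq5\sum_{k>m}\omega(a_k(X)).
\]
If $X$ has bounded conjugate variables $\Xi$, then also $\dr(X,S)\leq5\big\||X-\Xi|\big\|$.
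\end{prop}
\begin{proof}
Let $a=s_{k-1}$, $b=s_k$ and $G=\int_a^bu_r\,dr$, so that $b-a=1-b=2^{-k}$. The tuple $Y_b+\sqrt{1-b}\,S$ has the law of $O_k(X)$. By Lemma \ref{innov}, $Y_b-G+\sqrt{1-b}\,S$ has the law of $Y_a+\sqrt{1-a}\,S$, which is that of $O_{k-1}(X)$. By \eqref{drift}, $\|G\|_2/\sqrt{1-b}\leq a_k(X)$. So Theorem \ref{feller} gives
\[
\dr(O_{k-1}(X),O_k(X))\leq5\,\omega(a_k(X)).
\]
Sum over $k>m$ and apply Lemma \ref{metric}.

If $\Xi$ exists, then $u_r=E_{N_r}(X-\Xi)$. Conditional expectations are completely contractive, so $\||G|\|\leq2^{-k}\||X-\Xi|\|$. The second bound of Theorem \ref{feller} concludes, since $2\sum_{k\geq1}2^{-k/2}<5$.
\end{proof}

This already settles the case of finite Fisher information, even when neither law is semicircular. Recall that $W_2(X,Y)$ is the minimum of $\|X'-Y'\|_2$ over tracial couplings.

\begin{cor}\label{fisher}
For every tuple $X$, $\dr(X,S)\leq C\omega(\sqrt{\Phi(X)})$. If $\Phi(X)$, $\Phi(Y)$ and $W_2(X,Y)^2$ are all at most $K$, then
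\[
\dr(X,Y)\leq C\,\omega\big(K^{1/4}W_2(X,Y)^{1/2}\big).
\]
\end{cor}
\begin{proof}
Since $a_k(X)^2\leq2^{-k}\Phi(X)$ and $\omega$ is submultiplicative, $\dr(X,O_m(X))\leq C\omega(\sqrt{2^{-m}\Phi(X)})$. The first claim is the case $m=0$. For the second, assume $w=W_2(X,Y)>0$. Theorem \ref{feller} gives $\dr(O_m(X),O_m(Y))\leq5\omega(2^{m/2}w)$. Choose $m$ with $2^m\leq\sqrt K/w<2^{m+1}$ and use the triangle inequality.
\end{proof}

\section{Regularization by Free Compression}

Fix $0<\epsilon\leq1/2$, and let $\lambda=1-\epsilon$. Let $e$ be a projection of trace $\lambda$, free from $M=W^*(X)$. Put $e^\perp=1-e$, $B=\C e+\C e^\perp$ and $\widetilde M=M*B$. We regard $Z=(ex_1e,\ldots,ex_ne)$ as a tuple in $e\widetilde Me$, with unit $e$ and trace $\tau_e=\tau/\lambda$. The \emph{normalized compression} of $X$ is
\[
X^{[\epsilon]}=\lambda^{-1/2}Z .
\]
Its free cumulants of order $k$ are those of $X$ multiplied by $\lambda^{k/2-1}$ \cite[Lecture 14]{NS06}. In particular, $S^{[\epsilon]}$ is standard semicircular.

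Define $\Theta\colon\Pol\to\Pol$ by $\Theta p=\lambda^{-1}\E[p(eTe)]$, where constants are evaluated as multiples of $e$. The map $\lambda^{-1}E_M\colon e\widetilde Me\to M$ is unital, completely positive and trace-preserving, so $\|\Theta p\|_X\leq\|p\|_Z$. By Lemma \ref{coalg},
\begin{equation}\label{theta}
\partial^k\Theta=\lambda^k\,\Theta^{\otimes(k+1)}\partial^k,\qquad\ell_j^X(\Theta p)=\lambda\,\ell_j^Z(p).
\end{equation}
Also $\tau(x_j[\Theta p](X))=\tau_e(z_jp(Z))$. Hence for $P\in\Pol^n$,
\begin{equation}\label{stcomp}
\St_{X^{[\epsilon]}}(P)=\lambda^{-1/2}\St_X(\Theta Q),\qquad\text{where }Q(T)=P(\lambda^{-1/2}T).
\end{equation}

\begin{lem}\label{easy}
We have $\Psi_{X^{[\epsilon]}}\leq2\Psi_X$ and $\dr(X,S)\leq2\epsilon+\dr(X^{[\epsilon]},S)$.
\end{lem}
\begin{proof}
By \eqref{theta}, $\|\partial^k\Theta Q\|_X\leq\lambda^k\|\partial^kQ\|_Z\leq\|\partial^kP\|_{X^{[\epsilon]}}$. So \eqref{stcomp} gives the first claim.

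Now view $eXe$ as a tuple in $\widetilde M$. Then $\dr(X,eXe)\leq\epsilon$, and likewise $\dr(S,eSe)\leq\epsilon$ with $e$ free from $S$. Taking the direct sum of a coupling with $\C$ shows that $\dr(eXe,eSe)\leq\dr(X^{[\epsilon]},S^{[\epsilon]})$.
\end{proof}

\subsection{Two estimates from the deleted rows}

Define two maps on $\Pol$ by
\[
Dp=(1\otimes\tau_Z)\partial p\in\Pol^n,\qquad\mathcal Kp=(1\otimes\Theta)\partial p\in\Pol^n\otimes\Pol,
\]
where $\tau_Z(q)=\tau_e(q(Z))$. The deleted blocks $b_j=ex_je^\perp$ define a Hilbertian seminorm on $\Pol^n$:
\[
|Q|_b^2=\frac1\epsilon\Big\|\sum_{j=1}^nq_j(Z)b_j\Big\|_{L^2(\widetilde M,\tau)}^2 .
\]
On $\Pol^n\otimes\Pol$, we write $|\cdot|_{b,t}$ for the tensor product of $|\cdot|_b$ with $\|\cdot\|_{X,t}$. Put $\kappa=1/(\lambda\epsilon)$, so that $4\leq\kappa\leq2/\epsilon$.

\begin{lem}\label{rows}
For every tuple $X$ and every $p\in\Pol$,
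\[
|\mathcal Kp|_{b,0}^2\leq\kappa\|p\|_Z^2\qquad\text{and}\qquad|Dp|_b^2=\|p\|_Z^2-|\tau_Z(p)|^2 .
\]
\end{lem}
\begin{proof}
Let $u=e-\lambda$, which spans the centered part of $B$. Let $\mathcal H\subset L^2(\widetilde M)$ be the closed span of $1$ and of the reduced words that end with a centered element of $M$, and let $\mathcal H'=\C1\oplus\mathcal Hu$. By freeness, multiplication defines unitaries
\[
\mathcal H\otimes L^2(B)\to L^2(\widetilde M),\qquad\mathcal H'\otimes L^2(M)\to L^2(\widetilde M).
\]
Let $V$ be the inverse of the second one.

For $F\in\Pol*B$, write $\partial_jF=\sum F_j'\otimes F_j''$. Evaluating at $X$, set
\[
\delta F=\sum_j\sum\big(F_j'x_j\otimes F_j''-F_j'\otimes x_jF_j''\big).
\]
This is the derivation that vanishes on $B$ and sends $a\in\Pol$ to $a\otimes1-1\otimes a$. We claim that
\begin{equation}\label{split}
(1\otimes E_M)\delta F=F\otimes1-VF .
\end{equation}
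It suffices to take $F=ya$, where $a\in\Pol$ and $y$ is $1$ or a reduced word ending with $u$. Then $\delta F=\delta(y)(1\otimes a)+F\otimes1-y\otimes a$. In the first term, each second leg is a reduced word ending with $u$, multiplied by $a$. It is therefore annihilated by $E_M$, and \eqref{split} follows.

Apply \eqref{split} to $F=p(Z)$, and multiply the first leg on the right by $e^\perp$. Polynomials in $Z$ are annihilated by $e^\perp$. So with $\partial_jp=\sum p_j'\otimes p_j''$ we are left with
\begin{equation}\label{split2}
\lambda\sum_j\sum p_j'(Z)b_j\otimes[\Theta p_j''](X)=-(VF)(e^\perp\otimes1).
\end{equation}
The right-hand side has squared norm at most $\tau(F^*F)=\lambda\|p\|_Z^2$. This is the first estimate.

Since $F=Fe$, we can write $F=he$ with $h\in\mathcal H$. Then $\|h\|_2=\|p\|_Z$ and $\tau(h)=\tau_Z(p)$. The vector $(1\otimes\tau)VF$ is the projection of $F=\lambda h+hu$ onto $\mathcal H'$, namely $\lambda\tau(h)+hu$. As $ue^\perp=-\lambda e^\perp$, applying $1\otimes\tau$ to \eqref{split2} gives
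\[
\sum_j[D_jp](Z)b_j=(h-\tau(h))e^\perp .
\]
The squared norm of the right-hand side is $\epsilon\|h-\tau(h)\|_2^2$.
\end{proof}

\subsection{A self-improving bound}

We now estimate the norm of $D$. A bound on this norm shows that the compression only sees $X$ above a certain scale $t$. In turn, the value of $\Psi_X$ at that scale bounds the norm of $D$.

\begin{thm}\label{regular}
Suppose that $t\Psi_X(t)\leq\eta^2$ for all $0<t\leq1$, and that $13\eta\leq\epsilon\leq1/2$. Then $Y=X^{[\epsilon]}$ has conjugate variables, and
\[
\Phi(Y)\leq4\Psi_X(\epsilon^2/320).
\]
Moreover $\|(1\otimes\tau_Y)\partial p\|_Y^2\leq\frac{40}\epsilon\|p\|_Y^2$ for all $p\in\Pol$, where $\tau_Y$ is the law of $Y$.
\end{thm}
\begin{proof}
By the definition of $\Psi_Y(0)=\Phi(Y)$, both conclusions are families of inequalities, each involving finitely many moments of $Y$. So they pass to limits in moments. By Lemma \ref{psi}(iv), we may therefore assume that $\Phi(X)<\infty$.

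Let $\Delta\in(0,\infty]$ be the least constant such that $\|Dp\|_Z^2\leq\Delta\|p\|_Z^2$ for all $p$. We first claim that
\begin{equation}\label{analytic}
\|\Theta p\|_{X,t}^2\leq2\|p\|_Z^2\quad\text{and}\quad|\mathcal Kp|_{b,t}^2\leq2\kappa\|p\|_Z^2\qquad\text{whenever }0\leq t\leq\frac1{2\kappa\Delta}.
\end{equation}
For $t=0$ we know this already, so assume $\Delta<\infty$. Since $D$ annihilates constants, Lemma \ref{rows} gives $\|Dp\|_Z^2\leq\Delta|Dp|_b^2$. The map $D\colon\Pol\to\Pol^n$ is onto, because $D_j(qt_k)$ equals $\delta_{jk}q$ plus terms of lower degree. Hence $\|Q\|_Z^2\leq\Delta|Q|_b^2$ for all $Q\in\Pol^n$. By Lemma \ref{rows} again,
\[
\|\mathcal Kp\|^2\leq\kappa\Delta\|p\|_Z^2,
\]
where here and below the first leg is evaluated at $Z$ and all other legs at $X$.

The map $\mathcal K^k=(1\otimes\Theta^{\otimes k})\partial^k$ is obtained by applying $\mathcal K$ to the first leg $k$ times. Therefore
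\[
\|\mathcal K^kp\|^2\leq(\kappa\Delta)^k\|p\|_Z^2,\qquad|\mathcal K^{k+1}p|_b^2\leq\kappa(\kappa\Delta)^k\|p\|_Z^2 .
\]
In the second bound, the first leg and the first letter of the word are measured with $|\cdot|_b$. By \eqref{theta}, $\partial^k\Theta p$ is $\lambda^k\mathcal K^kp$ with the contraction $\Theta$ applied to the first leg, and $(1\otimes\partial^k)\mathcal Kp=\lambda^k\mathcal K^{k+1}p$. Summing two geometric series proves \eqref{analytic}.

Next, the definition of $D$ and \eqref{theta} give
\[
\tau_Z(D_jp)=\ell_j^Z(p)=\lambda^{-1}\ell_j^X(\Theta p),\qquad D(D_jp)=(1\otimes\ell_j^Z)\partial p=\lambda^{-1}(1\otimes\ell_j^X)\mathcal Kp .
\]
Apply the identity of Lemma \ref{rows} to each polynomial $D_jp$, and then use Lemma \ref{psi}(iii):
\[
\|Dp\|_Z^2=\sum_j\Big(|D(D_jp)|_b^2+|\tau_Z(D_jp)|^2\Big)\leq\lambda^{-2}\big(2+\Psi_X(t)\big)\Big(|\mathcal Kp|_{b,t}^2+\|\Theta p\|_{X,t}^2\Big).
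\]
Since $\lambda^{-2}(2\kappa+2)\leq10\kappa$, we deduce from \eqref{analytic} that
\begin{equation}\label{boot}
\Delta\leq10\kappa\big(2+\Psi_X(t)\big)\qquad\text{whenever }0\leq t\leq\frac1{2\kappa\Delta}.
\end{equation}

Taking $t=0$ shows that $\Delta$ is finite. Suppose that $\Delta>40\kappa$. Then $t=1/(2\kappa\Delta)$ is less than $1$, and \eqref{boot} gives
\[
\Delta\leq20\kappa+20\kappa^2\eta^2\Delta\leq20\kappa+\tfrac{80}{169}\Delta<\Delta,
\]
which is absurd. So $\Delta\leq40\kappa$. After rescaling from $Z$ to $Y$, this is the second conclusion. It also shows that \eqref{analytic} holds for $t=\epsilon^2/320$. By \eqref{stcomp},
\[
|\St_Y(P)|^2\leq\lambda^{-1}\Psi_X(t)\|\Theta Q\|_{X,t}^2\leq4\Psi_X(t)\|P\|_Y^2,
\]
which is the first conclusion.
\end{proof}

\section{The Free Pinsker and Stein Inequalities}

\begin{thm}\label{main}
There is a universal constant $C$ with the following property. For every $n$ and every $n$-tuple $X$ of bounded self-adjoint operators in a tracial von Neumann algebra,
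\[
\dr(X,S)\leq C\sqrt{H(X)}\;L(H(X))\qquad\text{and}\qquad\dr(X,S)\leq C\,\Sigma(X)\,L(\Sigma(X))^{3/2},
\]
where $L(x)=1+\log_+(1/x)$.
\end{thm}
\begin{proof}
Suppose that $t\Psi_X(t)\leq\eta^2$ on $(0,1]$, with $0<\eta\leq1/26$. Take $\epsilon=13\eta$ and $Y=X^{[\epsilon]}$. Let $K$ be the least integer with $2^{-K}\leq\epsilon^2/320$, so that $K\leq CL(\eta)$. By Lemma \ref{easy}, $a_k(Y)\leq\sqrt2\,a_k(X)$ for all $k$. For $k>K$, Theorem \ref{regular} gives
\[
a_k(Y)^2\leq2^{-k}\Phi(Y)\leq4\cdot2^{K-k}a_K(X)^2 .
\]
So Lemma \ref{easy} and Proposition \ref{chain} yield
\begin{equation}\label{master}
\dr(X,S)\leq26\eta+C\sum_{k=1}^K\omega(a_k(X)).
\end{equation}

If $\Sigma(X)$ or $H(X)$ vanishes, then $\Psi_X=0$ on $(0,\infty)$, and $\dr(X,S)=0$ by Proposition \ref{chain}. Since $\dr\leq1$, it remains to treat small positive values. By \eqref{steinpsi} we may take $\eta=\Sigma(X)$, and $a_k(X)\leq\Sigma(X)$ for all $k$. Then \eqref{master} is the second inequality.

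For the first, write $H=H(X)$. Lemma \ref{psi}(ii) and the monotonicity of $\Psi_X$ give
\[
t\Psi_X(t)\leq\int_0^1\Psi_X\leq8H\quad(0<t\leq1),\qquad\sum_{k\geq1}a_k(X)^2\leq2\int_0^{1/2}\Psi_X\leq9H .
\]
Take $\eta=\sqrt{8H}$. Considering separately $a\leq H$ and $a>H$, we have $\omega(a)\leq\omega(H)+aL(H)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^K\omega(a_k(X))\leq K\omega(H)+3\sqrt{KH\,L(H)}\leq C\sqrt H\,L(H).\qedhere
\]
\end{proof}

\begin{rem}
The microstates free entropy satisfies $\chi\leq\chi^*$ \cite{BCG03}, with equality at $S$. So the first inequality also holds with $H(X)$ replaced by $\chi(X\mid V_1)-\chi(S\mid V_1)$.
\end{rem}

\begin{ex}
For a $q$-semicircular $n$-tuple with $q^2n<1$, it is shown in \cite[Section 3]{FN17} that $\Sigma(X)\leq|q|n/\sqrt{1-q^2n}$. So its rank distance to $S$ tends to $0$ as $|q|n\to0$, uniformly in $n$.
\end{ex}

\begin{ex}\label{sum}
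The exceptional projection cannot be dispensed with. Let $Y$ be a centered tuple. It has a free Stein kernel $A_Y$ by \cite{CFM20}. Let $X=S\oplus Y$, with weights $1-\delta$ and $\delta$, and let $f=1\oplus0$. Then $(1-\delta)^{-1}(f\otimes f)I_n+\delta^{-1}A_Y$ is a free Stein kernel for $X$, so that
\[
\Sigma(X)\leq\sqrt{2n\delta}+\|A_Y\|_2,
\]
the last norm being taken for the normalized trace of $W^*(Y)$. This is as small as we like once $\delta$ is small and $Y$ is scaled down. If $Y$ generates a $\mathrm{II}_1$ factor with property (T), then $W^*(X)=W^*(S)\oplus W^*(Y)$. This algebra does not embed into a free group factor, since free group factors have the Haagerup property.
\end{ex}

\section{One-dimensional case}

A single variable is enough to show that Theorem \ref{main} is optimal up to the power of the logarithm.

\begin{prop}\label{lower}
There are laws on $[-2,2]$, with $H$ and $\Sigma$ positive and arbitrarily small, for which
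\[
\dr(X,S)\geq c\sqrt{H\log(1/H)}\qquad\text{and}\qquad\dr(X,S)\geq c\,\Sigma\sqrt{\log(1/\Sigma)}.
\]
\end{prop}
\begin{proof}
Let $\sigma$ be the semicircle law and $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ its orthonormal polynomials. They satisfy $xU_k=U_{k+1}+U_{k-1}$ and $\partial U_k=\sum_{i+j=k-1}U_i\otimes U_j$. For large $K$, put $a=K^{-3}$. Let $c_k=a\sin(k\pi/2)$ for $3\leq k\leq K$, and $c_k=0$ for all other $k\in\Z$. The function $u=\sum c_kU_k$ satisfies $|u|\leq1/2$ on $[-2,2]$. Let $X$ have law $\mu=(1+u)\sigma$. By Proposition \ref{kol},
\[
\dr(X,S)\geq\int_0^2u\,d\sigma=\frac1\pi\sum_{k=3}^Kc_k\sin\frac{k\pi}2\Big(\frac1k+\frac1{k+2}\Big)\geq ca\log K .
\]

Next, $\St_X(U_k)=c_{k+1}-c_{k-1}-\sum_{i+j=k-1}c_ic_j$. This vanishes for $k=0$ and for $k>2K+1$, and is always at most $3a$ in absolute value. For $p=\sum p_kU_k$ we have $\sum k|p_k|^2=\|\partial p\|_S^2\leq4\|\partial p\|_X^2$. The Cauchy--Schwarz inequality gives $\Sigma(X)\leq Ca\sqrt{\log K}$.

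In one variable, $\chi^*$ is $\iint\log|x-y|\,d\mu\,d\mu$ up to an additive constant \cite{Voi98}. The function $x^2/2-2\int\log|x-y|\,d\sigma(y)$ is constant on $[-2,2]$. So $H(X)=-\iint\log|x-y|\,u(x)u(y)\,d\sigma\,d\sigma$. We use the expansion
\[
\log|2\cos\theta-2\cos\phi|=-\sum_{k\geq1}\frac2k\cos k\theta\cos k\phi
\]
together with $2\cos k\theta=U_k-U_{k-2}$, and find
\[
H(X)=\sum_{k\geq1}\frac{(c_k-c_{k-2})^2}{2k}\leq Ca^2\log K .
\]
Since $\log(1/a)=3\log K$, both $\sqrt{H\log(1/H)}$ and $\Sigma\sqrt{\log(1/\Sigma)}$ are at most $Ca\log K$.
\end{proof}

\section{Rate of convergence in the free CLT}

Let $X$ be a centered tuple with identity covariance, and let $X^{(1)},X^{(2)},\ldots$ be free copies of it. Then $\Sigma(X)$ is finite by \cite{CFM20}. For real weights with $\sum a_i^2=1$, the computation in \cite[Section 5]{FN17} gives
\begin{equation}\label{cltstein}
\Sigma\Big(\sum_ia_iX^{(i)}\Big)\leq s:=\Big(\sum_ia_i^4\Big)^{1/2}\Sigma(X).
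\end{equation}
By Theorem \ref{main}, the weighted sum is within rank distance $CsL(s)^{3/2}$ of $S$. For equal weights the logarithm can be removed, at the cost of a constant that depends on $X$.

\begin{thm}\label{clt}
Let $X$ be a bounded, centered tuple with identity covariance, and let $Y^{(N)}=N^{-1/2}(X^{(1)}+\cdots+X^{(N)})$. There is a constant $C_X$ such that for all $N$,
\[
\dr(Y^{(N)},S)\leq C_XN^{-1/2}.
\]
If some third moment of $X$ is non-zero, then $\liminf\sqrt N\,\dr(Y^{(N)},S)>0$.
\end{thm}
\begin{proof}
We may assume that $N$ is large. Let $Y=Y^{(N)}$, $m=\lceil N/2\rceil$ and $\epsilon=1-m/N\in[1/3,1/2]$. Comparing free cumulants, $Y$ has the law of $(Y^{(m)})^{[\epsilon]}$. By \eqref{cltstein} and \eqref{steinpsi}, Theorem \ref{regular} applies to $Y^{(m)}$. So $Y$ has conjugate variables $\Xi$, and each map $(1\otimes\tau_Y)\partial_j$ has norm at most $11$ for $\|\cdot\|_Y$. Taking adjoints of polynomials, the same holds for $(\tau_Y\otimes1)\partial_j$.

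For a word $w$ of length $k$, let $\ell_w=\tau_Y^{\otimes(k+1)}\partial_w$. In $\ell_w(pq)$, group the terms according to the number $i\in\{0,\ldots,k\}$ of cuts that fall in $p$. The $i$-th group is $\tau_Y(\tilde p\tilde q)$. Here $\tilde p$ comes from $p$ by $i$ maps of the form $(\tau_Y\otimes1)\partial_j$, and $\tilde q$ comes from $q$ by $k-i$ maps of the form $(1\otimes\tau_Y)\partial_j$. Hence
\[
|\ell_w(pq)|\leq(k+1)11^k\|p\|_Y\|q\|_Y .
\]

We now expand $Y$ in free cumulants, an expansion that is also used to bound Fisher information in \cite{OAI26,Jek26}. The moment-cumulant formula reads
\[
\tau(y_jp(Y))=\sum_w\kappa(y_j,y_{w_1},\ldots,y_{w_k})\,\ell_w(p).
\]
The empty word contributes $0$, and the words of length one contribute $\tau(\xi_jp(Y))$. The cumulants of order $k+1$ of $Y$ are bounded by $N^{(1-k)/2}(16\|X\|)^{k+1}$ \cite[Lecture 13]{NS06}. Therefore
\[
\big|\tau\big((y_j-\xi_j)p(Y)q(Y)\big)\big|\leq\|p\|_Y\|q\|_Y\sum_{k\geq2}(k+1)(11n)^k(16\|X\|)^{k+1}N^{(1-k)/2}.
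\]
So $y_j-\xi_j$ is a bounded operator of norm $O(N^{-1/2})$. The second part of Proposition \ref{chain} gives the upper bound.

The norms $\|Y^{(N)}\|$ are uniformly bounded. Telescoping as in Proposition \ref{kol}, the third moments of $Y^{(N)}$ and $S$ differ by $O(\dr(Y^{(N)},S))$. This difference equals $N^{-1/2}\tau(x_ix_jx_k)$, which gives the lower bound.
\end{proof}

By Proposition \ref{kol}, the coupling of Theorem \ref{clt} gives the rate $N^{-1/2}$ in Kolmogorov distance for every self-adjoint polynomial in $Y^{(N)}$, and uniformly over self-adjoint linear pencils. For $n=1$ this is the order in the free Berry--Esseen theorem of Chistyakov and G\"otze \cite{CG08}. In several variables, quantitative bounds for polynomials and pencils were obtained from Cauchy transforms by Banna and Mai \cite{BM23}.

\end{document}
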